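# Period nine: cycles of the unit-step ACQUIRE iteration and a lower bound for its line search in TV-based Poisson image restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** ACQUIRE restores images from Poisson data by minimizing quadratic models that combine a second-order expansion of the Kullback–Leibler (KL) divergence with a reweighted approximation of smoothed Total Variation (TV). Its convergence proof rests on a line search. We study what happens when this safeguard is removed or weakened. With unit steps, the iteration has no cycle of length $2,\dots,8$ on any problem, whereas every length $N\ge9$ occurs on some problem. If the KL Hessian is multiplied by a positive integer $\sigma$, the threshold becomes exactly $(2\sigma+1)^2$. Cycles exist for any positive background and regularization parameters, under nonnegativity constraints with or without flux conservation, for suitably designed imaging matrices and large images. The construction also gives a lower bound for ACQUIRE itself. With accurate inner solves, Armijo constant $\eta\le10^{-3}$ and line-search memory $M$, more than $M/\eta$ iterations can be needed to halve the optimality gap of the flat starting image.

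## 1. Introduction

In photon-limited imaging, an object $x\in\mathbb R^n$ is observed through independent Poisson counts $y\in\mathbb N_0^m$ with mean $Ax+be$. Here $e$ is a vector of ones, $b>0$ is the background, and

$$A_{jp}\ge0\ \text{ for all } j,p,\qquad A^Te=e. \tag{1}$$

A standard estimate of $x$ is obtained by solving

$$\text{minimize } F(x)=D_{KL}(x)+\lambda\,TV_\mu(x)\quad\text{s.t. } x\in\mathcal S, \tag{2}$$

where $D_{KL}$ is the KL divergence of $Ax+be$ from $y$, $TV_\mu$ is a Huber smoothing of TV, and $\lambda,\mu>0$. The set $\mathcal S\subseteq\mathbb R^n_+$ is nonempty, closed and convex. The usual choices are

$$\mathcal S_1=\{x\ge0\},\qquad \mathcal S_2=\{x\ge0:\ e^Tx=\xi\},\qquad \xi=e^T(y-be).$$

We call $(\xi/n)e$ the *flat image*.

Di Serafino, Landi and Viola [1] proposed ACQUIRE for (2). It uses a Newton model of $D_{KL}$ and the iteratively reweighted norm (IRN) model [2] of $TV_\mu$. With an Armijo line search, every limit point is a minimizer, and the whole sequence converges if $F$ is strictly convex [1, Theorems 3 and 4]. The experiments in [1] use a permissive search, namely the nonmonotone rule of [3] with memory 5 and $\eta=10^{-5}$. One may therefore ask whether the search is needed at all.

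Related theory does not settle this. Proximal Newton methods are known to converge with unit steps near a solution, and globally with damping or a line search [4, 5]. The complexity bounds in [6] deteriorate as the sufficient-decrease constant tends to zero, but they concern general composite functions. Newton methods for mixture likelihoods, which have the same form as $D_{KL}$, also use line searches [7, 8]. On general convex functions Newton's method fails easily: for $\sqrt{1+x^2}$ it alternates between $1$ and $-1$, and subtler failures are constructed in [9, 10]. Those examples rely on a free choice of the objective, which (2) does not allow.

In this paper we determine all cycle lengths of the unit-step iteration over the class (2). Apart from fixed points, they are exactly the integers $N\ge9$. Thus the convergence theorems of [1] fail without the line search, although no short cycle can reveal this. Multiplying the KL Hessian by an integer $\sigma$ only moves the threshold to $(2\sigma+1)^2$. We then turn a long cycle into a slowly descending path, on which the line search accepts $\lfloor M/\eta\rfloor$ unit steps without halving the gap. To our knowledge, neither the threshold nor this lower bound was known.

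The closest result in spirit is due to Ben Gharbia and Gilbert [11]. They show that the plain Newton-min method for linear complementarity problems with a P-matrix can cycle in dimension three or more, but not below. The use of cyclic symmetry to construct counterexamples appears there and in [12].

Section 2 collects the tools, and Section 3 defines the iterations. Section 4 excludes short cycles. Section 5 contains the constructions and the lower bound, and Section 6 concludes.

## 2. Preliminaries

Let $D_ix\in\mathbb R^2$ be the periodic forward differences at pixel $i$, and let $\|\cdot\|$ be the 2-norm. Then $\sum_i\|D_ix\|^2\le8\|x\|^2$. As in [1],

$$TV_\mu(x)=\sum_i\phi_\mu(\|D_ix\|),\qquad \phi_\mu(t)=\begin{cases}t,&t>\mu,\\ (t^2/\mu+\mu)/2,&0\le t\le\mu.\end{cases}$$

With $w_i(x)=1/\max\{\mu,\|D_ix\|\}$, we have $\nabla TV_\mu(x)=\sum_iw_i(x)D_i^TD_ix$. The concavity of $t\mapsto\phi_\mu(\sqrt t)$ gives the usual IRN majorization

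$$TV_\mu(z)-TV_\mu(x)\le\tfrac12\sum_iw_i(x)\big(\|D_iz\|^2-\|D_ix\|^2\big). \tag{3}$$

By (1), $D_{KL}(x)=e^Tx-\sum_jy_j\ln\big((Ax)_j+b\big)$ up to an additive constant.

Throughout, $\sigma$ is a positive integer, and

$$N_\sigma=(2\sigma+1)^2,\qquad c(t)=(1-t)(1+\sigma-\sigma t),\qquad q(t)=t(1+\sigma-\sigma t).$$

The threshold comes from the next inequality. Its proof uses the familiar reduction of a symmetric extremal problem to two distinct values.

**Lemma 1.** *Let $N<N_\sigma$, and let $t_1,\dots,t_N>0$ have product 1. Then $\sum_kc(t_k)\ge0$.*

*Proof.* Put $\theta=2\sigma+1$. By appending ones, we may assume $N=\theta^2-1\ge8$. We have

$$4\sigma c(t)=(\theta-2\sigma t)^2-1.$$

On a sublevel set of the sum, the $t_k$ are bounded above, and hence also bounded away from zero. Therefore a minimizer exists. By the Lagrange rule, $t_kc'(t_k)=2\sigma t_k^2-\theta t_k$ is independent of $k$ at this minimizer.

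If all $t_k$ are equal, they equal 1 and the sum is zero. Otherwise they take two values $X/(2\sigma)<X'/(2\sigma)$ with $X+X'=\theta$. If the smaller value occurs $j$ times, then

$$4\sigma\sum_kc(t_k)=jX'^2+(N-j)X^2-N. \tag{4}$$

For $2\le j\le N-2$, we have $1/j+1/(N-j)\le1$. The Cauchy–Schwarz inequality then shows that (4) is at least $\theta^2-N=1$. For $j=N-1$, (4) is positive because $X'>3/2$.

For $j=1$, (4) equals $\big((\theta-1)X-1\big)\big((\theta+1)X-1\big)$. This is positive unless $1/(\theta+1)\le X\le1/(\theta-1)$. We exclude that interval by showing that the product of the $t_k$,

$$\pi(X)=\frac X{\theta-1}\left(\frac{\theta-X}{\theta-1}\right)^{\theta^2-2},$$

exceeds 1 on it. For $\theta=3$, the endpoint values are $(11/8)^7/8>1$ and $(5/4)^7/4>1$, and $\ln\pi$ is concave. For $\theta\ge5$, the inequality $\ln t\ge1-1/t$ gives

$$\ln\pi(X)\ge\frac{(\theta^2-2)(\theta-2)}{\theta^2-\theta-1}-\ln(\theta^2-1)\ge\theta-\frac32-\ln(\theta^2-1)>0.\qquad\square$$

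## 3. IRN-based iterations with and without line search

Fix $\gamma>0$. Up to an additive constant, the model of $F$ at $x\in\mathcal S$ is $F_x=Q_x+E_x$, where

$$Q_x(z)=\nabla D_{KL}(x)^T(z-x)+\frac\sigma2(z-x)^T\nabla^2D_{KL}(x)(z-x),$$

$$E_x(z)=\frac\gamma2\|z-x\|^2+\frac\lambda2\sum_iw_i(x)\|D_iz\|^2.$$

The model of [1] is the case $\sigma=1$. With $u=Ax+be$ and $t_j=((Az)_j+b)/u_j$, we have

$$\partial_pQ_x(z)=1-\sum_jA_{jp}\,\frac{y_j(1+\sigma-\sigma t_j)}{u_j}. \tag{5}$$

Let $T(x)$ be the minimizer of $F_x$ on $\mathcal S$. The map $T$ is continuous, since $F_x$ is $\gamma$-strongly convex and its coefficients depend continuously on $x$. Since $\nabla F_x(x)=\nabla F(x)$, the fixed points of $T$ are exactly the solutions of (2). A *cycle of length $N$* is a periodic orbit of $T$ with $N$ distinct points.

Given tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$, iteration $k$ chooses $\hat x^{(k)}\in\mathcal S$ such that

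$$\|\hat x^{(k)}-T(x^{(k)})\|\le\varepsilon_k,\qquad F_{x^{(k)}}(\hat x^{(k)})\le F_{x^{(k)}}(x^{(k)}). \tag{6}$$

It then sets $d^{(k)}=\hat x^{(k)}-x^{(k)}$ and $x^{(k+1)}=x^{(k)}+\alpha_kd^{(k)}$.

A *unit-step sequence* has $\alpha_k=1$ for all $k$. In ACQUIRE, $\sigma=1$ and $\alpha_k$ is found by backtracking from 1 until

$$F(x^{(k)}+\alpha_kd^{(k)})\le\max_{0\le i\le\min\{k,M-1\}}F(x^{(k-i)})+\eta\alpha_k\nabla F(x^{(k)})^Td^{(k)}. \tag{7}$$

The case $M=1$ is Algorithm 1 of [1], and $M>1$ gives the nonmonotone rule.

For comparison with what follows, we note that the constant steplength $1/2$ is always safe. Let $d$ be a direction given by (6) at $x$, and let $H$ be the Hessian of $F_x$, so that $d^THd\le-2\nabla F(x)^Td$. For $\tau\ge-1$ we have $\tau/2-\ln(1+\tau/2)\le\tau^2/5$. Applying this with $\tau=t_j-1$, and using (3), gives

$$F(x+d/2)\le F(x)+\tfrac12\nabla F(x)^Td+\tfrac15d^THd\le F(x)+\tfrac1{10}\nabla F(x)^Td.$$

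This is the Armijo condition with $\eta=1/5$, so the convergence proofs of [1] apply.

## 4. Absence of short cycles

The first result holds for every problem of the form (2).

**Theorem 2.** *The map $T$ has no cycle of length $N$ with $2\le N<N_\sigma$. Every bounded unit-step sequence either converges to a solution of (2) or has at least $N_\sigma$ limit points.*

*Proof.* Let $z=T(x)$ and $d=z-x$. Optimality gives $\nabla F_x(z)^Td\le0$. By (5) and $(Ad)_j=u_j(t_j-1)$, this reads

$$e^Td+\sum_jy_jc(t_j)+\gamma\|d\|^2+\lambda\sum_iw_i(x)(D_iz)^TD_id\le0.$$

We have $(D_iz)^TD_id\ge\frac12(\|D_iz\|^2-\|D_ix\|^2)$. Hence, by (3), the function $V(x)=e^Tx+\lambda TV_\mu(x)$ satisfies

$$V(z)-V(x)+\gamma\|z-x\|^2+\sum_jy_jc(t_j)\le0. \tag{8}$$

Sum (8) over a cycle of length $N<N_\sigma$. The terms in $V$ cancel. For each $j$, the $N$ ratios $t_j$ have product 1, so their contribution is nonnegative by Lemma 1. Thus all steps vanish, and $N=1$.

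Now let a bounded unit-step sequence have a finite set $\Omega$ of limit points. Choose $\omega_k\in\Omega$ with $\|x^{(k)}-\omega_k\|\to0$. By (6) and the continuity of $T$, we get $\|\omega_{k+1}-T(\omega_k)\|\to0$. This quantity takes finitely many values, so it is eventually zero. Every point of $\Omega$ occurs infinitely often among the $\omega_k$, so $\Omega$ is a single cycle. It is therefore a fixed point or has at least $N_\sigma$ elements. $\square$

## 5. Cycles and slow convergence

Inequality (8) suggests how to build a cycle. For $\sigma=1$, multiplying an expected count by $3/2$ contributes $c(3/2)=-1/4$, while a fall of any depth contributes less than 2. Eight rises followed by one fall therefore have a negative total. We must also prevent the model from preferring any other point of the cycle. A second family of detectors, with small counts, will do this.

### 5.1. Forced steps

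Let $C\in\mathbb R^{2N\times N}$ have positive entries and equal column sums, with columns indexed by $\mathbb Z_N$. Given positive integer counts $y_j$, define

$$f(v)=-\sum_jy_j\ln(Cv)_j.$$

We denote the vertices of the unit simplex by $e_k$. We call step $k$ *forced* if

$$\sum_jy_j\,q\!\left(\frac{C_{j,k+1}}{C_{jk}}\right)\left(\frac{C_{jp}}{C_{j,k+1}}-1\right)<0\qquad\text{for all }p\ne k+1. \tag{9}$$

The computation leading to (5) shows what this means: component $k+1$ of $\nabla f(e_k)+\sigma\nabla^2f(e_k)(e_{k+1}-e_k)$ is strictly smaller than all the others.

Let $N\ge N_\sigma$, $\ell=N_\sigma-1=4\sigma(\sigma+1)$, $\rho=1+1/(2\sigma)$ and $R>2$. Define two $N$-periodic profiles by

$$a_i=\rho^{i-\ell}\quad(0\le i<\ell),\qquad a'_0=R^{-2},\qquad a'_1=R^{-1},$$

with all remaining entries equal to 1. We take

$$C=\begin{pmatrix}C^1\\C^2\end{pmatrix},\qquad C^1_{jk}=a_{k-j},\qquad C^2_{jk}=a'_{k-j}. \tag{10}$$

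Row $j$ of $C^1$ has count $W_j$, and every row of $C^2$ has count 1. Finally, put

$$\Delta=a_0(2\sigma+1-\sigma a_0)>0,\qquad \Gamma=\sum_{i=0}^{\ell-1}q\!\left(\frac{a_i}{a_{i-1}}\right)\left(\frac1{a_i}-1\right)>0.$$

These two constants depend only on $\sigma$.

**Lemma 3.** *Step $k$ is forced if $W_{k+1}\le W_{k+1-i}$ for $1\le i\le\ell$ and*

$$\frac{2\sigma R^2}\Delta<W_j<\frac{|q(R)|(R-2)-\sigma-1}\Gamma\qquad\text{for all }j. \tag{11}$$

*For large $R$, the interval in (11) contains an integer. For $\sigma=1$ and $R\ge1000$, it contains $[20R^2,30R^2]$.*

*Proof.* Write $p=k+1+l$, $t_i=a_i/a_{i-1}$ and $t'_i=a'_i/a'_{i-1}$. The left side of (9) is $\Phi_l+\Phi'_l$, where

$$\Phi_l=\sum_iW_{k+1-i}\,q(t_i)\left(\frac{a_{i+l}}{a_i}-1\right),\qquad \Phi'_l=\sum_iq(t'_i)\left(\frac{a'_{i+l}}{a'_i}-1\right).$$

The ratios different from 1 are

$$t_0=a_0,\qquad t_1=\dots=t_\ell=\rho,\qquad t'_0=R^{-2},\qquad t'_1=t'_2=R.$$

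First let $l=-1$. We use $q(t)(1/t-1)=c(t)$, $c(\rho)=-1/(4\sigma)$ and $c(a_0)=\sigma+1-\Delta$. They give

$$\Phi_{-1}\le-\Delta W_{k+1},\qquad \Phi'_{-1}=2c(R)+c(R^{-2})\le2\sigma R^2.$$

The sum is negative by (11).

Now let $l\notin\{0,-1\}$. Since $q(t_i)>0$ and $a_{i+l}\le1$, we have $\Phi_l\le\Gamma\max_jW_j$. In $\Phi'_l$, the term $i=1$ equals $-|q(R)|(R-1)$. The term $i=2$ is at most $|q(R)|$, the term $i=0$ is at most $\sigma+1$, and the others are nonpositive. Again (11) gives (9).

The upper endpoint in (11) grows like $R^3$ and the lower one like $R^2$. For $\sigma=1$ we have $a_0=(2/3)^8$, $\Delta>0.115$, $\Gamma<33$ and $|q(R)|(R-2)=R(R-2)^2$. These facts give the last two claims. $\square$

### 5.2. Construction of the restoration problems

We next transfer forced steps to problem (2). Each vertex is replaced by a large block of pixels, which makes the term $E_x$ negligible for any given $\lambda$, $\mu$ and $\gamma$.

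**Lemma 4.** *Fix $C$ and its counts as in Section 5.1, numbers $b,\lambda,\mu,\gamma,\omega>0$, and one of the constraint types $\mathcal S_1,\mathcal S_2$. For every image with sufficiently many pixels there is a problem (2), with $A$ satisfying (1) and positive integer counts, that has the following properties. There are disjoint nonempty compact convex sets $U_k\subset\mathcal S$, $k\in\mathbb Z_N$, and constants $\bar\varepsilon>0$ and $F^\circ$ such that:*

1. *The flat image belongs to $U_0$.*
2. *If step $k$ is forced, $x\in U_k$, $x'\in\mathcal S$ and $\|x'-T(x)\|\le\bar\varepsilon$, then $x'\in U_{k+1}$.*
3. *For $x\in U_k$, $x'\in U_{k+1}$ and $\alpha\in[0,1]$,*
$$\big|F((1-\alpha)x+\alpha x')-F^\circ-f((1-\alpha)e_k+\alpha e_{k+1})\big|\le\omega,$$
$$\big|\nabla F(x)^T(x'-x)-\nabla f(e_k)^T(e_{k+1}-e_k)\big|\le\omega.$$
4. *$\min_{\mathcal S}F\le F^\circ+f(v)+\omega$ for every $v$ in the unit simplex.*

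*Proof.* We choose four parameters $Y,\epsilon,L,n$, in this order.

*Step 1: a bright detector controls the flux.* Append a row of ones to $C$ and divide by the resulting common column sum $Z$. This gives a matrix $B$ with unit column sums. Assign the integer count $Y$ to the new row, so that $\xi=Y+O(1)$ as $Y\to\infty$. Up to a constant, the KL divergence of $\xi Bv+be$ from the counts is

$$g(v)=h(e^Tv)-\sum_jy_j\ln\big((Cv)_j+\beta\big),\qquad h(s)=\xi s-Y\ln(s+\beta),$$

where $\beta=bZ/\xi=O(1/Y)$. The function $g(v)-h(e^Tv)$ tends to $f$ with its first two derivatives, uniformly on $\{v\ge0:\frac12\le e^Tv\le2\}$. On $J=[1-Y^{-2/3},1+Y^{-2/3}]$ we have

$$h'(s)=Y(s-1)+O(1),\qquad h''(s)=Y+O(Y^{1/3}).$$

Put $G(v,v')=\nabla g(v)+\sigma\nabla^2g(v)(v'-v)$. For $s,s'\in J$, the function $h$ contributes the same quantity

$$Y\big[\sigma(s'-1)-(\sigma-1)(s-1)\big]+O(1)$$

to every component of $G(se_k,s'e_{k+1})$. The remaining contribution is bounded. Hence, for large $Y$, every forced step $k$ and all $s,s'\in J$,

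$$G_p(se_k,s'e_{k+1})>G_{k+1}(se_k,s'e_{k+1})\qquad(p\ne k+1), \tag{12}$$

$$G_{k+1}\big(se_k,(\min J)e_{k+1}\big)<0<G_{k+1}\big(se_k,(\max J)e_{k+1}\big). \tag{13}$$

Moreover, $h(s)-h(1)$ and $h'(s)(s'-s)$ are $O(Y^{-1/3})$ on $J$. We fix $Y$ so large that, in addition,

$$\begin{aligned}
\big|g((1-\alpha)sv+\alpha s'v')-h(1)-f((1-\alpha)v+\alpha v')\big|&\le\omega/2,\\
\big|\nabla g(sv)^T(s'v'-sv)-\nabla f(v)^T(v'-v)\big|&\le\omega/2
\end{aligned} \tag{14}$$

for all $v,v'$ in the unit simplex, $s,s'\in J$ and $\alpha\in[0,1]$.

*Step 2: blocks of pixels.* Split the image into $N$ blocks. Each block $k\ne0$ has $L$ pixels, and block 0 has the remaining $n-(N-1)L\ge L$ pixels. Let $Px\in\mathbb R^N$ list the block sums, and set $A=BP$. Then (1) holds, and $D_{KL}(x)=g(Px/\xi)$ up to a constant.

Let $\nu_k(x)$ be the sum of the entries of $x$ outside block $k$, and define

$$U_k=\{x\in\mathcal S:\ e^Tx\in\xi J,\ \ \|x\|\le\epsilon,\ \ \nu_k(x)\le\epsilon/8\}.$$

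These compact convex sets are disjoint for small $\epsilon$, and they are nonempty if $\xi/\sqrt L\le\epsilon$. Property 1 holds for large $n$.

Let step $k$ be forced and let $x\in U_k$. The vector $Px/\xi$ is within $\epsilon/(4\xi)$ of $se_k$, where $s=e^Tx/\xi\in J$. By compactness, for small $\epsilon$, (12) and (13) hold with $Px/\xi$ in place of $se_k$. They do so with a margin independent of $x,\epsilon,L,n$.

For $\mathcal S_2$, put $s^*=1$. For $\mathcal S_1$, let $s^*$ be the zero of $s'\mapsto G_{k+1}(Px/\xi,s'e_{k+1})$. In both cases $s^*$ lies in a fixed compact subset of the interior of $J$. Let $z^\circ\in\mathcal S$ spread the flux $\xi s^*$ evenly over block $k+1$.

Expand the quadratic $Q_x$ about $z^\circ$. We bound its linear term by (12), and its quadratic term by $\nabla^2g\succeq h''ee^T$. This gives $\kappa>0$, independent of $x,\epsilon,L,n$, such that

$$Q_x(z)-Q_x(z^\circ)\ge\kappa\,\nu_{k+1}(z)+\kappa(e^Tz-\xi s^*)^2\qquad(z\in\mathcal S).$$

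Since $x^Tz^\circ\ge0$ and $w_i\le1/\mu$, we also have

$$E_x(z)-E_x(z^\circ)\ge\frac\gamma2\|z\|^2-\gamma x^Tz-\frac12\left(\gamma+\frac{8\lambda}\mu\right)\|z^\circ\|^2.$$

Here $\|z^\circ\|^2\le4\xi^2/L$. Separating block $k+1$ from the other blocks gives

$$x^Tz\le\frac\epsilon8\|z\|+\epsilon\,\nu_{k+1}(z).$$

Take $\gamma\epsilon\le\kappa/2$, and then $L$ so large that $\frac12(\gamma+8\lambda/\mu)\|z^\circ\|^2\le\gamma\epsilon^2/128$. For $z=T(x)$, the inequality $F_x(z)\le F_x(z^\circ)$ now yields

$$\frac\kappa2\nu_{k+1}(z)+\kappa(e^Tz-\xi s^*)^2+\frac\gamma2\left(\|z\|-\frac\epsilon8\right)^2\le\frac{\gamma\epsilon^2}{64}.$$

Thus $\|z\|\le\epsilon/2$, $\nu_{k+1}(z)\le\epsilon/64$ and $e^Tz=\xi s^*+O(\epsilon)$. For small $\epsilon$, the three conditions defining $U_{k+1}$ therefore hold with a uniform margin. This proves property 2 for some $\bar\varepsilon>0$.

*Step 3: objective values.* If $\|x\|\le\epsilon$, then

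$$0\le TV_\mu(x)-n\mu/2\le4\epsilon^2/\mu,\qquad \|\nabla TV_\mu(x)\|\le8\epsilon/\mu.$$

Let $F^\circ$ be the sum of $h(1)$, $\lambda n\mu/2$ and the constant omitted from $g$. Property 3 follows from (14) for small $\epsilon$, independently of $L$ and $n$. For property 4, spread the flux $\xi v_k$ evenly over block $k$, for each $k$. The resulting image is feasible and has norm at most $\xi/\sqrt L\le\epsilon$, so (14) applies again. $\square$

### 5.3. Results with unit steps

We can now show that Theorem 2 is sharp for every choice of the parameters.

**Theorem 5.** *Let $N\ge N_\sigma$ and $b,\lambda,\mu,\gamma>0$, and choose the constraints $\mathcal S_1$ or $\mathcal S_2$. For every sufficiently large image there are a matrix $A$ satisfying (1) and positive integer counts for which $T$ has a cycle of length $N$. Moreover, for some $\bar\varepsilon>0$, no unit-step sequence that starts from the flat image and has $\sup_k\varepsilon_k\le\bar\varepsilon$ has a solution of (2) among its limit points.*

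*Proof.* Take $R$ large and all $W_j$ equal to one integer satisfying (11). By Lemma 3, every step is forced. Lemma 4 gives a problem with $T(U_k)\subseteq U_{k+1}$ for all $k$.

By Brouwer's theorem, $T^N$ has a fixed point in $U_0$. Its orbit has length $N$ because the $U_k$ are disjoint. For the same reason, the compact set $\bigcup_kU_k$ contains no fixed point of $T$, and hence no solution. By properties 1 and 2, it contains every sequence described in the statement. $\square$

The matrices just used have repeated columns. When the regularization is small, cycles also occur in strictly convex deconvolution problems. The iterate is then a single bright pixel that travels around the image.

**Theorem 6.** *Let $N\ge N_\sigma$, $\mu>0$ and $\mathcal S=\mathcal S_2$. On images of size $2\times N$, there are an invertible periodic convolution $A$ satisfying (1) and positive integer counts with the following property. For all sufficiently small $b,\lambda,\gamma>0$, the function $F$ is strictly convex and $T$ has a cycle of length $N$. The map $T$ is constant near each point of this cycle.*

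*Proof.* Use (10) with equal counts $W_j$ satisfying (11), and put

$$A=\frac1Z\begin{pmatrix}C^1&\tau C^2\\ \tau C^2&C^1\end{pmatrix},$$

where $\tau>0$ and $Z$ normalizes the columns. This is a periodic convolution. Let $e_k$ now denote pixel $k$ of the first image row.

First take $b=\lambda=\gamma=0$. By (5), component $k+1$ of $\nabla F_{\xi e_k}(\xi e_{k+1})$ is strictly the smallest if and only if (9) holds with $A$ in place of $C$. For pixels $p$ in the first image row, this follows from Lemma 3, since scaling a row of $C$ does not change (9).

For $p$ in the second image row, the left side of (9) equals

$$O(1)+\frac1\tau\sum_iq(t'_i)\frac{a_{i+l}}{a'_i}\qquad(\tau\to0)$$

for some $l$. The sum is at most $-R|q(R)|a_0+\sigma+1+N$, which is negative for large $R$. Thus (9) holds for all $p$ when $\tau$ is small.

Replace $A$ by $(1-\vartheta)A+\vartheta I$, with $\vartheta>0$ small and chosen to make this convolution invertible. Then $F$ is strictly convex, because all counts are positive. The finitely many strict inequalities between partial derivatives survive this change. They also persist for small $b,\lambda,\gamma$ and for $x$ near $\xi e_k$. The optimality conditions on the simplex then give $T(x)=\xi e_{k+1}$. $\square$

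### 5.4. Results with the line search

The function $f$ has the same value at all vertices when the $W_j$ are equal. We now let the counts decrease just fast enough for (7) to accept every unit step. Let $F^*$ be the optimal value of (2).

**Theorem 7.** *Let $\sigma=1$, $0<\eta\le10^{-3}$, $M\ge1$ and $b,\lambda,\mu,\gamma>0$, and choose the constraints $\mathcal S_1$ or $\mathcal S_2$. For every sufficiently large image there are a matrix $A$ satisfying (1), positive integer counts and $\bar\varepsilon>0$ with the following property. If ACQUIRE starts from the flat image and $\sup_k\varepsilon_k\le\bar\varepsilon$, then*

$$F(x^{(k)})-F^*>\tfrac12\big(F(x^{(0)})-F^*\big)\qquad\text{for all }k\le M/\eta.$$

*Moreover, $F(x^{(0)}+d^{(0)}/2)<F(x^{(k)})$ for all $k\le M/(4\eta)$.*

*Proof.* Put $K=\lfloor M/\eta\rfloor\ge1000M$, $N=K+8$ and $R=K$. Use (10) with the integer counts

$$W_{-7}=R^2\left(28+\frac{250M}K\right),\qquad W_j=R^2\left(28-\frac{7(j+7)}K\right)\quad(-7<j\le K).$$

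They decrease with $j$ and lie in $[20.9R^2,\,28.25R^2]$. By Lemma 3, steps $0,\dots,K-1$ are forced. Apply Lemma 4 with $\omega=\eta R^2$.

With $\Lambda=\ln(3/2)$, we have

$$f(e_k)=\Lambda\sum_{i=0}^7(8-i)W_{k-i}+3\ln R\qquad(0\le k\le K). \tag{15}$$

Hence each step lowers $f$ by $252\Lambda R^2/K$, and step 0 lowers it by a further $250\Lambda R^2M/K$. Since $250\Lambda>101$ and $M/K\ge\eta$,

$$f(e_{\max\{k+1-M,0\}})-f(e_{k+1})\ge101\eta R^2\qquad(0\le k<K).$$

The ratios listed in the proof of Lemma 3 also give

$$-\nabla f(e_k)^T(e_{k+1}-e_k)\le\frac12\sum_{j=k-7}^kW_j-(1-a_0)W_{k+1}+2R\le93R^2.$$

We show by induction that $x^{(k)}\in U_k$ for $k\le K$. This holds for $k=0$ by property 1. If it holds up to some $k<K$, then $\hat x^{(k)}\in U_{k+1}$ by property 2. By property 3, the maximum in (7) exceeds $F(\hat x^{(k)})$ by at least $99\eta R^2$. The decrease required by (7) is at most $94\eta R^2$. Thus $\alpha_k=1$, and the induction is complete.

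From the step decreases and property 3,

$$F(x^{(0)})-F(x^{(k)})\le(252+0.25)\Lambda R^2+2\omega<103R^2\qquad(k\le K).$$

To bound the remaining gap, let $\bar v=e/N$. We have $\sum_i(1-a_i)=6+2a_0<6.1$ and $\sum_i(1-a'_i)<2$. Every entry of $C\bar v$ is therefore at least $1-6.1/N$, and

$$f(\bar v)\le N(28.25R^2+1)\frac{6.1}{N-6.1}\le174R^2.$$

On the other hand, (15) gives $f(e_k)\ge36\Lambda\cdot20.9R^2\ge305R^2$. By properties 3 and 4, $F(x^{(k)})-F^*\ge130R^2$. The remaining gap thus exceeds the total decrease, which proves the first claim.

For the second claim, use $f(e_0)\ge f(e_1)$ and the concavity of the logarithm in each row. Keeping only the row with count $W_1\ge27.9R^2$, we get

$$f(e_0)-f\!\left(\frac{e_0+e_1}2\right)\ge W_1\ln\frac{1+a_0}{2\sqrt{a_0}}>26.7R^2.$$

If $k\le M/(4\eta)$, then $4k\le K$, so

$$f(e_0)-f(e_k)\le(63+0.25)\Lambda R^2<25.7R^2.$$

Property 3 completes the proof. $\square$

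## 6. Conclusions

Over the problems (2), the unit-step version of ACQUIRE has nontrivial cycles of exactly the lengths $N\ge9$. Multiplying the KL Hessian by an integer $\sigma$ raises the threshold to $(2\sigma+1)^2$ but never restores global convergence, whereas halving the step after solving the model always does. A permissive line search rules out cycles but can follow a nearby path for a long time. For $M=5$ and $\eta=10^{-5}$, Theorem 7 gives 500,000 iterations without halving the gap.

These are worst-case results. The matrices are specially designed, and the counts and image sizes in Theorems 5 and 7 are very large. Those theorems also require accurate inner solves, so they do not cover the cap of ten inner iterations used in the experiments of [1]. We have not determined the largest constant steplength that is safe for all problems, nor whether unit steps always converge for denoising, where $A=I$.
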